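# A Short Proof of Tenney's Solution for the Portfolio of Risky Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tenney gave the value function and optimal portfolio of a power-utility investor when the state vector is a linear Gaussian diffusion and three coefficients of the reduced Bellman equation are respectively quadratic, linear and constant in the state. We give a short, self-contained proof under his structural hypotheses. It holds for powers $\gamma<1$, $\gamma\ne0$, with locally bounded coefficients and locally uniformly nonsingular return covariance, on any interval where the Riccati equation defining his solution is solvable. The proof reads three drifts off a single quadratic polynomial and ends with Bernoulli's inequality. It needs no change of measure, dual problem or verification theorem, and it treats both signs of $\gamma$ at once. We also restore a term missing from the printed portfolio formula.

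Classification codes from Journal of Economic Literature: C61, G11.

Key words: power utility, Gaussian state vector, Riccati equation, quadratic interest rate model, Lyapunov function.

---

We study the terminal wealth problem of Tenney [16]. An investor with power utility trades any number of risky assets, in a market that may be incomplete, while a Gaussian state vector moves the interest rate and the asset returns. Tenney's Theorem 1 says that the indirect utility is exponential-quadratic in the state, with coefficients given by a Riccati system. Our aim is to prove this with as little apparatus as possible.

Following Merton [15], Tenney substitutes a trial function into the Bellman equation and reduces it to a non-linear equation solved in earlier work. Kim and Omberg [10] and Liu [13] obtained related solutions. Such a calculation produces a candidate. One must still show that the candidate is attained and that no other portfolio does better.

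Several authors have taken that step in related models. Honda and Kamimura [4] give sufficient conditions for verification when the market price of risk is linear and Gaussian. Battauz, De Donno and Sbuelz [1] treat the Kim–Omberg model by convex duality. Kuroda and Nagai [12] change measure to reach a linear-exponential-quadratic control problem. Lleo and Runggaldier [14] use entropy duality and verify a saddle point of a stochastic differential game, over Markov controls and with deterministic volatility. Guasoni and Robertson [3], studying long horizons, solve an auxiliary martingale problem, compute a primal and a dual expectation, and compare them by Hölder's inequality.

The closest work is that of Kallsen and Muhle-Karbe [5], [6]. They multiply the candidate's marginal utility by a competing wealth process, show that the product is a supermartingale, and apply the tangent inequality for a concave function. We borrow this idea, which goes back to the martingale method of [7]. It requires one exponential local martingale to be a true martingale, and they obtain this from separate results for their own classes of models. For diffusions, the test of Klebaner and Liptser [11] combines Girsanov's theorem, Gronwall's inequality and the de la Vallée-Poussin criterion. It also assumes linear growth of the volatility, which Tenney's hypotheses do not give. We use instead the Lyapunov function $1+|y|^2$ of Khasminskii [9]; see [2] for a recent account of such tests.

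These ingredients are known. Our contribution is to see that in Tenney's setting they collapse into one computation. There is a quadratic polynomial $F$ whose value gives the Riccati system, whose first gradient gives the comparison with other portfolios, and whose second gradient gives the Lyapunov bound. His hypotheses make that last gradient affine in the state, so the martingale property costs one more use of the product rule and one stopping time. We know of no earlier complete proof under these hypotheses.

## 1 The Market and the Investor

Let $w$ be a $p$-dimensional Wiener process for a filtration satisfying the usual conditions. The $k$-dimensional state follows

$$dY=\mu_Y\,dt+S(t)\,dw,\qquad \mu_Y=b(t)+A(t)Y .$$

The short rate is $r(t,Y)$. The $n$ risky assets have expected returns $\alpha(t,Y)$ and an $n\times p$ volatility matrix $G(t,Y)$. Write $m=\alpha-r\mathbf 1$. We take $b,A,S,r,\alpha,G$ and $(GG')^{-1}$ to be measurable and bounded on bounded sets. This holds, for example, if the coefficients are continuous and $GG'$ is invertible. The matrix $S$ may have any rank.

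A portfolio is any progressively measurable process $a$ of weights with $\int|a|^2ds<\infty$ almost surely. Its wealth is the positive solution of

$$dW/W=(r+a'm)\,ds+a'G\,dw .$$

Fix $\gamma<1$, $\gamma\ne0$, and let $U(x)=x^\gamma/\gamma$. The indirect utility $J(x,y,t)$ is the supremum of $E\,U(W_T)$ over all portfolios, given $W_t=x>0$ and $Y_t=y$. The expectation is always defined, because $U$ has one sign. Tenney leaves the regularity of the coefficients and the range of $\gamma$ implicit.

Besides Itô's formula and optional stopping, we use two textbook facts [8].

* A positive Itô process with constant initial value and nonpositive drift is a supermartingale.
* On a bounded time interval, a solution of $dN=N\zeta'dw$ with constant initial value and bounded $\zeta$ is a martingale.

## 2 The Optimal Portfolio under Power Utility

The hypotheses concern the following functions of $(t,y)$, which are Tenney's $a^0,a^1,V,\mu^{qn},D^{qn}$:

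$$a^0=\frac{(GG')^{-1}m}{1-\gamma},\qquad a^1=\frac{(GG')^{-1}GS'}{1-\gamma},$$

$$
\begin{aligned}
V&=\gamma(r+a^{0\prime}m)+\tfrac12\gamma(\gamma-1)\,a^{0\prime}GG'a^0,\\
\mu'&=\gamma m'a^1+\gamma(\gamma-1)\,a^{0\prime}GG'a^1+\mu_Y'+\gamma a^{0\prime}GS',\\
D&=\tfrac12\gamma(\gamma-1)\,a^{1\prime}GG'a^1+\gamma a^{1\prime}GS' .
\end{aligned}\tag{1}
$$

Put $Q=SS'+2D$, which is symmetric.

**Theorem 1** *In the setting of Section 1, suppose that $D$ depends only on $t$ and that*

$$\mu=\tilde b(t)+\tilde A(t)y,\qquad V=V_0(t)+V_1(t)'y+y'V_2(t)y,$$

*with $V_2$ symmetric. Let $\Gamma$ (symmetric), $g$ and $h$ be absolutely continuous on $[t_0,T]$, vanish at $T$, and solve*

$$
\begin{aligned}
\dot\Gamma+2\Gamma Q\Gamma+\tilde A'\Gamma+\Gamma\tilde A+V_2&=0,\\
\dot g+(\tilde A'+2\Gamma Q)g+2\Gamma\tilde b+V_1&=0,\\
\dot h+\operatorname{tr}(SS'\Gamma)+\tfrac12g'Qg+\tilde b'g+V_0&=0 .
\end{aligned}\tag{2}
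$$

*Set $\varphi(t,y)=y'\Gamma y+g'y+h$. Then for $t\in[t_0,T]$,*

$$J(x,y,t)=e^{\varphi(t,y)}\,x^\gamma/\gamma .$$

*The optimal portfolio is unique up to null sets and equals*

$$a^*=a^0+a^1(2\Gamma Y+g),\tag{3}$$

*with the fraction $1-\mathbf 1'a^*$ in short term lending.*

The function $e^\varphi$ is Tenney's $B^{qn}$. System (2) is his (37)–(39), with $R_i=-V_i$, with $g$ for his vector $\gamma(t)$, and with $h=-\int_t^T\eta$. The coefficients of (2) are bounded, being fixed linear combinations of values of $SS'$ and of (1) at finitely many points $y$.

**Proof.**

*The polynomial.* For $a\in\mathbb R^n$ and $z\in\mathbb R^k$, put $\zeta=\gamma G'a+S'z$ and

$$F(a,z)=\gamma\big(r+a'm-\tfrac12|G'a|^2\big)+\mu_Y'z+\tfrac12|\zeta|^2 .$$

Its gradients are

$$F_a=\gamma(m-GG'a+G\zeta),\qquad F_z=\mu_Y+S\zeta .$$

At $a=a^0+a^1z$ we have

$$F_a=0,\qquad F=V+\mu'z+\tfrac12z'Qz,\qquad F_z=\mu+Qz .\tag{4}$$

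The first identity is the definition of $a^0$ and $a^1$. The second is (1), which lists the terms of $F-\frac12|S'z|^2$ by degree in $z$. The third is the derivative of the second, since $F_a=0$.

From now on take $z=\varphi_y=2\Gamma y+g$, so that $a^0+a^1z=a^*$, and evaluate $F,F_a,F_z,\zeta$ there. Comparing powers of $y$ shows that (2) says exactly

$$\varphi_t+\operatorname{tr}(SS'\Gamma)+F=0 .\tag{5}$$

*Three drifts.* Start at $(x,y,t)$. Let $W^*$ be the wealth of $a^*$, and put

$$N_s=(W^*_s)^\gamma e^{\varphi(s,Y_s)},\qquad\text{so that}\qquad N_t=x^\gamma e^{\varphi(t,y)},\quad N_T=(W_T^*)^\gamma .$$

By Itô's formula, $\log N$ has volatility $\zeta$ and drift $\varphi_t+\operatorname{tr}(SS'\Gamma)+F-\frac12|\zeta|^2$. Hence (5) gives $dN=N\zeta'dw$. Consequently, if $dX=\beta\,ds+\sigma'dw$, then $NX$ has drift $N(\beta+\sigma'\zeta)$. We use this rule twice.

First, let $W$ be the wealth of any portfolio $a$, and let $R=W/W^*$. Then

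$$dR=R\,(a-a^*)'\big[(m-GG'a^*)\,ds+G\,dw\big],$$

so $NR$ has drift $NR\,(a-a^*)'F_a/\gamma=0$. Thus $NR$ is a supermartingale, and

$$E[N_TR_T]\le N_t .\tag{6}$$

Second, let $X=1+|Y|^2$. Then $NX$ has drift $N(2Y'F_z+\operatorname{tr}SS')$. By (4), $F_z$ is affine in $Y$ with bounded coefficients, so this drift is at most $KNX$ for some constant $K\ge0$. Thus $e^{-Ks}N_sX_s$ is a supermartingale.

*The candidate is attained.* For $j>|y|$, let $\tau$ be the first time that $|Y|=j$, or $T$ if that comes first. Up to time $\tau$ the vector $\zeta$ is bounded, so $EN_\tau=N_t$. On $\{\tau<T\}$ we have $X_\tau=1+j^2$. Therefore

$$N_t\le EN_T+\frac{E[N_\tau X_\tau]}{1+j^2}\le EN_T+\frac{e^{K(T-t)}N_tX_t}{1+j^2}.$$

Let $j\to\infty$. Together with (6) for $a=a^*$, this gives

$$EN_T=N_t .\tag{7}$$

*No portfolio does better.* For $\rho>0$, Bernoulli's inequality says that $\rho^\gamma/\gamma\le1/\gamma+\rho-1$, with equality only at $\rho=1$. Since $U(W_T)=N_TR_T^\gamma/\gamma$, relations (6) and (7) give

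$$E\,U(W_T)\le \frac{EN_T}{\gamma}+E[N_TR_T]-EN_T\le\frac{N_t}{\gamma}=E\,U(W_T^*) .$$

This proves the formula for $J$ and the optimality of $a^*$.

If $a$ is also optimal, then $R_T=1$. By (7), the supermartingales $NR$ and $N$ then both have constant expectation, so both are martingales. They agree at $T$, hence $R\equiv1$. It follows that $G'(a-a^*)=0$, and so $a=a^*$, almost everywhere.

QED.

The hypotheses on $D$, $\mu$ and $V$ hold in Tenney's leading case, where $G$ depends only on time, $m$ is affine in $Y$ and $r$ is quadratic in $Y$. There $a^1$ depends only on time and $a^0$ is affine, so (3) is affine in the state.

The theorem covers more than this case. Take $k=n=1$, $p=2$, $S=(1,0)$, $G=(0,1)$, $m=y^2$ and $r=-y^4/(2(1-\gamma))$. Then $V=D=0$ and $\mu=\mu_Y$, so the hypotheses hold, although $\zeta$ grows quadratically. The proof is unaffected, because it needs a growth bound only on $S\zeta$.

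## 3 Relation to the Printed Statement

Tenney writes $G^{-1\prime}$ in $a^1$. Our expression $(GG')^{-1}G$ equals this when $G$ is square, and it remains meaningful when $n<p$. Three further points deserve examples. In each example $k=n=1$ and $b=A=0$.

**The linear term.** Equations (4), (5) and (17)–(19) of [16] use $2\Gamma Y$ for the gradient of $\varphi$, omitting $g$. They agree with (3) when $g=0$, but they are false in general. Take $p=1$, $S=G=1$ and $\alpha=r=y$. Then $a^0=0$, $\Gamma=0$ and $g=\gamma(T-t)$. The unique optimum is $a^*=\gamma(T-t)/(1-\gamma)$, whereas the printed formula gives $0$.

**The Riccati equation.** Tenney defines his solution through (2), so his statement presupposes that (2) is solvable. This condition cannot be dropped. Take $p=2$, $S=(1,0)$, $G=(0,1)$, $\alpha=r=y^2$ and $\gamma=\frac12$. For $T-t<\pi/2$ we find $\Gamma=\frac12\tan(T-t)$, $g=0$ and $a^*=0$. Theorem 1 then gives

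$$J(x,0,t)=2\sqrt{x/\cos(T-t)} .$$

Since $r\ge0$, lending over a longer horizon does at least as well. Hence $J(x,0,t)=\infty$ whenever $T-t\ge\pi/2$. Appendix A gives a condition that excludes this behavior.

**The range of $\gamma$.** The formulas are undefined at $\gamma=0$ and $\gamma=1$, and they fail for $\gamma>1$. Take $p=1$, $S=G=1$ and $\alpha=r=0$. A constant weight $a$ then earns $U(x)e^{\gamma(\gamma-1)a^2(T-t)/2}$, which for $\gamma>1$ and $t<T$ is unbounded in $a$.

## 4 Conclusion

For $\gamma<1$, $\gamma\neq0$, under the regularity of Section 1 and wherever the Riccati system is solvable, Tenney's theorem holds once the term $g$ is restored. Its proof rests on the three identities in (4). The value of $F$ removes the drift of $N$, the gradient $F_a$ removes the drift of $NR$, and the gradient $F_z$ makes $N$ a true martingale.

The last gradient is the drift of the state under what Guasoni and Robertson [3] call the myopic probability. We never construct that probability, and so we need neither Girsanov's theorem nor a martingale problem nor a dual value. Competing portfolios need not be Markov or satisfy any moment condition.

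## A Solvability of the Riccati System

This appendix is not used in the proof of Theorem 1. It records a standard comparison argument from linear-quadratic control.

**Theorem 2** *In the setting of Section 1, suppose that $D$, $\mu$ and $V$ are as in Theorem 1. Then (2) has a unique solution near $T$. If $V_2(t)\le0$ for all $t$, the solution extends to $[0,T]$. This is the case when $\gamma<0$ and $r$ is bounded below.*

**Proof.**

Picard iteration gives a unique local solution $\Gamma$, which is symmetric by uniqueness. The equations for $g$ and $h$ are then linear, so it suffices to bound $\Gamma$.

Let $\Pi=G'(GG')^{-1}G$, which is an orthogonal projection. Then

$$Q=S\Big(I+\frac{\gamma}{1-\gamma}\Pi\Big)S'\ge0,$$

because the middle factor has eigenvalues in $\{1,\,1/(1-\gamma)\}$.

If $\dot\Gamma+M'\Gamma+\Gamma M+C=0$ and $\Gamma(T)=0$, then

$$\Gamma(t)=\int_t^T\Phi(s,t)'C(s)\Phi(s,t)\,ds,$$

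where $\Phi$ is the transition matrix of $M$. Taking $M=\tilde A+Q\Gamma$ and $C=V_2$ gives $\Gamma\le0$. Taking $M=\tilde A$ and $C=V_2+2\Gamma Q\Gamma\ge V_2$ gives $\Gamma\ge-cI$, with $c$ depending only on $T$ and the bounds for $\tilde A$ and $V_2$. So $\Gamma$ cannot blow up.

Finally, $V=\gamma r+\frac12\gamma(1-\gamma)|G'a^0|^2$. If $\gamma<0$ and $r$ is bounded below, then $V$ is bounded above, which forces $V_2\le0$.

QED.
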